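# Positivity of the variance-optimal martingale measure and continuous trading in an incomplete market

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the incomplete markets in which *quadratic hedging* produces positive prices whatever the investor believes. A market is a closed subspace of $L^2$, the gains available at zero cost, and no filtration or price process is given. We assume that $L^2$ is separable, that bounded gains are dense, and that there is an equivalent martingale measure with square-integrable density. A *belief* is a probability measure whose density is bounded and bounded away from zero. When prices are continuous, the *variance-optimal martingale measure* (VMM) is known to be positive. Our main result is a converse. The VMM is nonnegative for every belief if and only if the market can be embedded, with all optimal hedges preserved, in a market with countably many continuous price processes. This is also equivalent to the existence of a filtration in which traded and untraded risks never jump together, and to being a limit of Brownian markets with one stock and one untraded source of noise. The filtration is constructed from the payoffs alone.

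**Key words**– quadratic hedging; mean-variance portfolio selection; incomplete markets; variance-optimal martingale measure; continuous trading; stochastic Riccati equation; series-parallel networks.

## 1 Introduction

The subject of this paper is the scope of the mean-variance theory of pricing and hedging. In the Brownian market with bounded random parameters studied by Lim (2004) and Kohlmann and Tang (2002), the theory is governed by a *stochastic Riccati equation* (SRE). Its solution determines the efficient frontier and the VMM, and the VMM is an equivalent probability measure. In other markets the VMM may be signed. A nonnegative claim then has a negative mean-variance price, and an efficient investor would sometimes prefer less money to more. We ask which markets are free of this defect, and which markets can be reached as limits of Brownian ones. The two questions have the same answer.

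The defect was pointed out in a static setting by Dybvig and Ingersoll (1982). Schweizer (1996) showed that the VMM is nonnegative when prices are continuous. Delbaen and Schachermayer (1996) showed that it is then equivalent, provided that some equivalent martingale measure has a square-integrable density. For general semimartingales, the VMM is described by Černý and Kallsen (2007) and by Jeanblanc, Mania, Santacroce and Schweizer (2012); see also Černý and Czichowsky (2022). Its sign can be read off after the hedging problem has been solved for a given belief, and Černý (2020) relates this sign to monotone mean-variance preferences. Continuity of prices, in contrast, is a sufficient condition that does not involve the belief. To our knowledge, no converse has been known.

Theorem 2.1 gives one. We start from a space of payoffs that satisfies the separability, no-arbitrage and density conditions of Assumption (A) below. We show that if its VMM is nonnegative for every belief, then it is generated by dynamic trading in a filtration of a special kind: each jump is either fully traded or fully untraded. The jumps can then be made continuous without creating any new opportunity to hedge. This last requirement is essential, since every martingale can be interpolated continuously (Monroe (1972)). Moreover, the joint laws of claims and their optimal hedges can be approximated in the smallest incomplete model of Lim (2004), which has one stock and one untraded Brownian motion. A simple jump-diffusion, on the other hand, is not a limit of continuous markets.

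Our starting point is a symmetry in Section 4 of Lim (2004). With traded noise $W$, untraded noise $B$, and the drift terms removed, the SRE is

$$dp=\frac{|\Lambda_1|^2}{p}\,dt+\Lambda_1'\,dW+\Lambda_2'\,dB,\qquad p(1)=\gamma. \tag{1}$$

The process $1/p$ solves the same equation with $W$ and $B$ exchanged. When only untraded information arrives, $p$ is an arithmetic mean of its future values, and when only traded information arrives it is a harmonic mean. These are the rules for conductances in parallel and in series. We express positivity of the VMM as an inequality with the same symmetry, and use the symmetry throughout.

The closest earlier results are combinatorial. Duffin (1965) proved that the directions of the currents in an electrical network are independent of the resistances exactly when the network is series-parallel. For a finite probability space, the equivalence of (i) and (v) in Theorem 2.1 is essentially the matroid version of this fact, which follows from Brylawski (1971) and Zaslavsky (1975). Those arguments remove one state at a time. They do not apply to a space such as Wiener space, which has neither atoms nor a first trading date. The main work of this paper is an argument that needs neither.

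In finance, Ross (1976) and Green and Jarrow (1987) showed that options span the claims measurable with respect to a $\sigma$-field. Our theorem is a dynamic counterpart, in which stop-loss orders produce a filtration. Duffie and Huang (1985) implemented complete static markets by dynamic trading in a given filtration. The function $x^+y^+$ in our basic inequality is familiar from work on separate convexity (Šverák (1992), Tartar (1993)). The separation argument in Lemma 6.1 is borrowed from the theory of bi-martingales and laminates (Aumann and Hart (1986), Pedregal (1993)).

Section 2 formulates the problem and states the main theorem. Sections 3 and 4 contain its static part. The filtration is constructed in Section 5, and the continuous markets in Section 6. Section 7 gives examples and consequences, and Section 8 concludes. Two technical lemmas are in the Appendix.

## 2 Problem formulation

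### Notation

Let $(\Omega,\mathcal F,\mathbb P)$ be a complete probability space. All sub-$\sigma$-fields contain the null sets, and relations between random variables hold almost surely. We write $f^+=\max(f,0)$ and $f^-=\max(-f,0)$. A subscript $b$ denotes the bounded elements of a space of random variables. Filtrations are indexed by $[0,1]$ and satisfy the usual conditions. We use the general theory of processes as presented in Chapter I of Jacod and Shiryaev (2003).

### Market model

A *market* is a closed linear subspace $K\subset L^2(\mathbb P)$. Its elements are the discounted gains available at zero cost, so $x+K$ is the set of terminal wealths attainable from capital $x$. We denote by $\Pi$ the orthogonal projection onto $K$.

**Assumption (A):**

- $L^2(\mathbb P)$ is separable.
- There is a probability measure $\mathbb Q\sim\mathbb P$, with $Z=d\mathbb Q/d\mathbb P\in L^2(\mathbb P)$, such that $E[ZY]=0$ for all $Y\in K$.
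- $K_b$ is dense in $K$.

We fix any such $\mathbb Q$. The last condition holds by construction in the setting of Delbaen and Schachermayer (1996), where $K$ is the closure of the bounded gains from simple strategies.

A *dynamic market* consists of a filtration with $\mathcal F_1=\mathcal F$, a measure $\mathbb Q\sim\mathbb P$ with square-integrable density, and a *stable* space $\mathcal M$. By this we mean a closed space of square-integrable $\mathbb Q$-martingales, null at zero, that is preserved by integration of bounded predictable processes. One may think of $\mathcal M$ as the stochastic integrals with respect to the traded assets. The *gains space* is the closure in $L^2(\mathbb P)$ of the terminal values of the bounded members of $\mathcal M$. We need three classes of dynamic markets.

- The market is *continuous* if every member of $\mathcal M$ is continuous.
- It is *split* if $\mathcal F_0$ is trivial and $[Y,C]=0$ for every $Y\in\mathcal M$ and every square-integrable $\mathbb Q$-martingale $C$ orthogonal to $\mathcal M$. Orthogonality alone gives only $\langle Y,C\rangle=0$. The additional requirement is that $Y$ and $C$ have no common jumps.
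- It is a *basic Brownian market* if its filtration is generated by two independent Brownian motions $W,B$ and its only stock satisfies $dP_1=P_1(\theta\,dt+dW)$, with $\theta$ bounded and predictable. This is the model of Lim (2004) with $m=d=1$, $r=0$ and $\sigma=1$. Its gains space is the closure of the bounded stochastic integrals with respect to $P_1$.

### Investment problems

A *belief* is a probability measure $\gamma\,d\mathbb P$ with $\gamma$ and $1/\gamma$ bounded. Given a belief, capital $y$ and a claim $\xi\in L^2(\mathbb P)$, the quadratic hedging problem is

$$V(y,\xi)=\min_{Y\in K}E\big[\gamma(\xi-y-Y)^2\big].$$

Let $X^\gamma$ minimize $E[\gamma X^2]$ over $1+K$. It is the unique element of $1+K$ with $\gamma X^\gamma\in K^\perp$. Put $p=E[\gamma (X^\gamma)^2]=E[\gamma X^\gamma]$, which is positive because $E[ZX^\gamma]=1$. The VMM is the signed measure

$$d\bar{\mathbb P}=p^{-1}\gamma X^\gamma\,d\mathbb P .$$

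The mean-variance price $\arg\min_yV(y,\xi)$ equals $\int\xi\,d\bar{\mathbb P}$. If $p<1$, the efficient terminal wealths are $k-(k-y)X^\gamma$ with $k\ge y$. Thus $\bar{\mathbb P}\ge0$ means both that nonnegative claims have nonnegative prices and that efficient wealth never exceeds its target $k$.

**Theorem 2.1** *Suppose that (A) holds. The following statements are equivalent.*

*(i) For every belief, the VMM is nonnegative.*

*(ii) For every belief, the VMM is a probability measure equivalent to $\mathbb P$.*

*(iii) For every $x\ge0$ and $X\in x+K$, there is $\hat X\in x+K$ with $0\le\hat X\le X^+$.*

*(iv) For every $x\ge0$, $X\in x+K$ and $D\in K^\perp$,*

$$E[X^-D^-]\le E[X^+D^-]+E[X^-D^+]. \tag{2}$$

*(v) $K$ is the gains space of a split dynamic market on $(\Omega,\mathcal F,\mathbb P)$ with martingale measure $\mathbb Q$.*

*(vi) There is a continuous market, generated by countably many assets on some space $(\tilde\Omega,\tilde{\mathcal F},\tilde{\mathbb P})$, and a linear map $J:L^2(\mathbb P)\to L^2(\tilde{\mathbb P})$ that preserves joint laws, such that $\tilde\Pi J=J\Pi$. Here $\tilde\Pi$ is the projection onto the gains space of the continuous market.*

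*(vii) For every finite vector $\xi$ of claims, there are basic Brownian markets, with projections $\Pi_n$, and vectors $\xi_n$ of claims in them, such that the law of $(\xi_n,\Pi_n\xi_n)$ converges to that of $(\xi,\Pi\xi)$ in the quadratic Wasserstein distance.*

We call $\hat X$ in (iii) a *stop-loss* of $X$. In a continuous market it is obtained by liquidating when wealth reaches zero.

The map in (vi) preserves optimal hedges under every belief. Indeed, $\gamma(\xi-y-Y)\in K^\perp$ implies that $J\gamma\,(J\xi-y-JY)$ is orthogonal to the new gains space. If $K$ comes with a filtration of its own, the filtration in (v) may be a different one.

## 3 Stop-loss orders

**Proposition 3.1** *Under (A), statements (i)–(iv) are equivalent.*

**Proof:** (i)$\Rightarrow$(iii). For $x=0$ take $\hat X=0$. For $x>0$, let $X_n$ be the minimizer over $x+K$ of the strictly convex coercive functional

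$$X'\longmapsto E\big[(X')^2+n\operatorname{dist}(X',[-X^-,X^+])^2\big].$$

The interval $[-X^-,X^+]$ contains zero. Hence the difference between $X_n$ and its nearest point in this interval is $\lambda_nX_n$, where $0\le\lambda_n\le1$. The first-order condition reads $(1+n\lambda_n)X_n\in K^\perp$. Therefore $X_n=xX^\gamma$ for the belief proportional to $1+n\lambda_n$, and $X_n\ge0$ by (i). Comparison with $X'=X$ gives

$$E[X_n^2]+nE\big[((X_n-X^+)^+)^2\big]\le E[X^2].$$

Any weak limit point of $(X_n)$ is a stop-loss of $X$.

(iii)$\Rightarrow$(iv). We have $E[X^+D^+]\ge E[\hat XD]=E[XD]$, which is (2).

(iv)$\Rightarrow$(ii). Let $X=X^\gamma$. Taking $D=\gamma X$ in (2) gives $E[\gamma(X^-)^2]\le0$, so $X\ge0$. Next apply (2) to $X-\varepsilon$ and $\gamma X-\varepsilon Z$, where $0<\varepsilon<1$. The left side is at least $\varepsilon^2\mathbb Q(X=0)$. The integrands on the right vanish unless $X$ lies strictly between $\varepsilon$ and $\varepsilon Z/\gamma$. Consequently

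$$\mathbb Q(X=0)\le E\big[\gamma+Z^2/\gamma\,;\ 0<X<\varepsilon(1+Z/\gamma)\big].$$

The right side tends to zero with $\varepsilon$, so $X>0$.

The implication (ii)$\Rightarrow$(i) is trivial. ∎

**Proposition 3.2** *The gains space of every continuous market satisfies (2). Each of (vi) and (vii) implies (iv).*

**Proof:** Let $Y$ be a bounded member of $\mathcal M$, and stop $x+Y_t$ when it first reaches zero. The terminal value is a stop-loss of $x+Y_1$. This gives (2) for bounded gains, and hence for their closure.

Now let $Y\in K$ and $D\in K^\perp$, and put $\xi=Y+D$. Then $(Y,D)=(\Pi\xi,\xi-\Pi\xi)$. Both sides of (2) are therefore integrals of continuous functions of quadratic growth against the law of $(\xi,\Pi\xi)$. So the inequality passes from the continuous markets in (vi) or (vii) to $K$. ∎

It remains to prove that (iii) implies (v), and that (v) implies (vi) and (vii).

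## 4 Symmetry between traded and untraded risk

In Sections 4 and 5 and in the Appendix, $E$, $L^q$ and orthogonality refer to $\mathbb Q$. Consider an orthogonal decomposition into closed subspaces

$$L^2=\mathbb R\oplus\mathcal K\oplus\mathcal L,$$

and put $\mathcal X=\mathbb R+\mathcal K$ and $\mathcal D=\mathbb R+\mathcal L$. The elements of $\mathcal X$ are terminal wealths, and those of $\mathcal D$ are signed state price densities. We call the pair $(\mathcal K,\mathcal L)$ *positive* if

$$E[X^+D^+]\ge(EX)^+(ED)^+\qquad\text{for all }X\in\mathcal X,\ D\in\mathcal D. \tag{3}$$

This condition is symmetric in $\mathcal K$ and $\mathcal L$. Every statement proved below for one of them therefore holds for the other.

**Proposition 4.1** *Let $(\mathcal K,\mathcal L)$ be positive.*

1. *For every $X\in\mathcal X$ with $EX\ge0$ there is $\hat X\in\mathcal X$ with $0\le\hat X\le X^+$ and $E\hat X=EX$.*
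2. *$\mathcal K_b$ is dense in $\mathcal K$.*
3. *If $U\in L^1$ and $E[UY]=0$ for all $Y\in\mathcal K_b$, then $U$ lies in the $L^1$-closure of $\mathcal D_b$.*

**Proof:** By Lemma A.1 and (3),

$$\max\{Eh:\ h\in\mathcal X,\ 0\le h\le X^+\}=\inf_{C\in\mathcal L}E[X^+(1+C)^+]\ge EX .$$

Scaling a maximizer down proves part 1.

For $Y\in\mathcal K$ and $a>0$, subtract $a$ from a stop-loss of $a+Y$. This gives $Y^a\in\mathcal K$ with

$$-a\le Y^a\le\max(Y,-a). \tag{4}$$

By Lemma A.2, $Y^a\to Y$ weakly as $a\to\infty$. If $Y$ is bounded above, then $Y^a$ is bounded. The closure of $\mathcal K_b$ thus contains every element of $\mathcal K$ that is bounded above. Changing signs, it contains every element that is bounded below. It then contains every $Y^a$, and hence all of $\mathcal K$.

Finally, a bounded variable that annihilates $\mathcal D_b$ belongs to $\mathcal K_b$, by part 2 for $\mathcal L$. It therefore annihilates $U$. Part 3 follows from the Hahn–Banach theorem. ∎

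**Proposition 4.2** *Suppose that (A) and (iii) hold, and let $\mathcal K$ be the closure of $K_b$ in $L^2(\mathbb Q)$. Then the resulting pair is positive and $\mathcal K_b=K_b$. Also, in any split dynamic market, the terminal values of $\mathcal M$ form the first space of a positive pair.*

**Proof:** For $x\ge0$ and $X\in x+K_b$, a stop-loss is bounded, and $E[X^+D^+]\ge E[\hat XD]=xED$. Passing to the closure gives (3).

Let $Y\in\mathcal K$ with $|Y|\le1$, and let $Y_n\in K_b$ converge to $Y$ in $L^2$. Using (iii), truncate $Y_n$ as in (4) from below at $-1$, and then in the same way from above at $1$. The results lie in $K$ and are bounded by $1$. By Lemma A.2 they converge to $Y$ in $L^1$. They therefore converge in $L^2(\mathbb P)$, and $Y\in K_b$.

In a split market, let $X_t$ and $D_t$ be the martingales generated by $X\in\mathcal X$ and $D\in\mathcal D$. They have no common jumps and their continuous parts have zero covariation. By Tanaka's formula, the same is true of the nonnegative submartingales $X_t^+$ and $D_t^+$. Integration by parts shows that $X_t^+D_t^+$ is a local submartingale. It is dominated by the integrable variable $\sup_t|X_t|\,\sup_t|D_t|$, and (3) follows. ∎

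## 5 Existence of a filtration

In view of Proposition 4.2, the implication (iii)$\Rightarrow$(v) follows from the next theorem.

**Theorem 5.1** *Let $L^2$ be separable and let $(\mathcal K,\mathcal L)$ be positive. There is a filtration, with $\mathcal F_0$ trivial and $\mathcal F_1=\mathcal F$, in which the martingales generated by $\mathcal K$ and by $\mathcal L$ form stable spaces and $[Y,C]=0$ for all $Y\in\mathcal K$ and $C\in\mathcal L$.*

The proof has three steps.

1. The zero set of a nonnegative state price density determines a new trading date between any two given ones.
2. Inserting the dates given by a dense family of densities and wealths produces a filtration.
3. A common jump in this filtration would reveal a date that had been missed.

### Preliminaries

A sub-$\sigma$-field $\mathcal H$ is called a *date* if

$$h\,(Y-E[Y|\mathcal H])\in\mathcal K\qquad\text{for all }Y\in\mathcal K,\ h\in L^\infty(\mathcal H).$$

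Thus a position can be closed or rescaled at $\mathcal H$. The trivial $\sigma$-field and $\mathcal F$ are dates. The operator $f\mapsto h(f-E[f|\mathcal H])$ is self-adjoint and annihilates constants, so it preserves $\mathcal K$ if and only if it preserves $\mathcal L$. It follows that conditioning on a date preserves $\mathcal X$ and $\mathcal D$, and that

$$E[XD|\mathcal H]=E[X|\mathcal H]\,E[D|\mathcal H],\qquad X\in\mathcal X,\ D\in\mathcal D. \tag{5}$$

Let $\mathcal D_+$ be the set of nonzero nonnegative elements of $\mathcal D$, and define $\mathcal X_+$ similarly. For $D\in\mathcal D_+$, put

$$\mathcal K_D=\{Y\in\mathcal K:\ YD=0\},$$

and let $R_D$ be the orthogonal projection of $L^2$ onto $\mathcal K_D^\perp$.

**Lemma 5.1** *If $D\in\mathcal D_+$, $X\in\mathcal X$ and $X\ge0$ on $\{D>0\}$, then $R_DX\ge0$.*

**Proof:** The variable $X'=R_DX$ is the unique element of least norm in $X+\mathcal K_D$. Since $EX'\,ED=E[XD]\ge0$, it has a stop-loss $\hat X$. On $\{D>0\}$ we have $\hat X\le X'$, while $E[\hat XD]=E[X'D]$. Hence $\hat X-X'\in\mathcal K_D$. Since $|\hat X|\le|X'|$, we conclude that $X'=\hat X\ge0$. ∎

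### Insertion of dates

**Proposition 5.1** *Let $\mathcal H\subset\mathcal H'$ be dates and let $D\in\mathcal D_+$. Put $D_0=E[D|\mathcal H]$, $D_1=E[D|\mathcal H']$ and $A=\{D_0>0,\ D_1=0\}$. Define*

$$N=\{Y\in\mathcal K\cap L^2(\mathcal H'):\ Y=0\text{ off }A\},\qquad \mathcal G=\{F\in\mathcal H':\ 1_FN\subset N\}.$$

*Then $\mathcal G$ is a date, $\mathcal H\subset\mathcal G\subset\mathcal H'$, $D_1$ is $\mathcal G$-measurable, and $E[Y|\mathcal G]=0$ for all $Y\in N$.*

**Proof:** We first note that

$$Y\in\mathcal K\cap L^2(\mathcal H'),\quad YD_1=0\quad\Longrightarrow\quad 1_{\{D_0>0\}}Y\in N. \tag{6}$$

Indeed, (5) gives $E[Y|\mathcal H]=0$ on $\{D_0>0\}$, and $\mathcal H$ is a date. The same reasoning shows that $E[Y|\mathcal H]=0$ for $Y\in N$, so $\mathcal H\subset\mathcal G$.

The family $\mathcal G$ is a $\sigma$-field because $N$ is a closed subspace. It contains every $\mathcal H'$-measurable subset of $A^c$, so $D_1$ is $\mathcal G$-measurable. Elements of $N$ have mean zero, so $E[Y|\mathcal G]=0$ for $Y\in N$.

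Write $\mathcal X'=\mathcal X\cap L^2(\mathcal H')$. Let $N^\perp$ be the orthogonal complement of $N$ among the elements of $L^2(\mathcal H')$ that vanish off $A$. We shall prove that every $X\in\mathcal X'$ orthogonal to $N$ is $\mathcal G$-measurable.

*Step 1. If $U\in N^\perp$ and $E[UX]>0$ for some nonnegative $X\in\mathcal X'$, then there is a nonzero $U_1\in N^\perp$ with $0\le U_1\le U^+$.*

Let $Y\in N$, and let $\hat X$ be a stop-loss of $X+Y$. After conditioning, we may take $\hat X\in\mathcal X'$. On $\{D_1>0\}$ we have $\hat X\le X$, and $E[\hat XD_1]=E[XD_1]$. Therefore $(\hat X-X)D_1=0$, and (6) gives $E[U(\hat X-X)]=0$. Thus

$$E[U^+(X+Y)^+]\ge E[U\hat X]=E[UX]>0\qquad\text{for all }Y\in N.$$

Lemma A.1, applied in $L^2(\mathcal H')$, gives $U_1$.

*Step 2. Suppose that $U\in N^\perp$, and that $UX>0$ on $\{U\ne0\}$ for some $X\in\mathcal X'$. Then $U^+\in N^\perp$.*

By weak compactness, choose $U_1,U_2\in N^\perp$ of largest mean subject to $0\le U_1\le U^+$ and $0\le U_2\le U^-$. The remainder $U_0=U-U_1+U_2$ lies in $N^\perp$ and satisfies

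$$U_0^+=U^+-U_1,\qquad U_0^-=U^--U_2 .$$

By maximality and Step 1, applied to $\pm U_0$, the remainder is orthogonal to every nonnegative element of $\mathcal X'$. It is then orthogonal to every bounded element of $\mathcal X'$. These are dense in $\mathcal X'$, by Proposition 4.1 and conditioning. In particular $E[U_0X]=0$. But $U_0X>0$ wherever $U_0\ne0$. Hence $U_0=0$ and $U^+=U_1$.

*Step 3. Every $X\in\mathcal X'$ orthogonal to $N$ is $\mathcal G$-measurable.*

For each real $c$ we have $(X-c)1_A\in N^\perp$. Step 2 gives $(X-c)^+1_A\in N^\perp$. Taking the right derivative in $c$, we obtain $1_{A\cap F}\in N^\perp$, where $F=\{X>c\}$. Since $1_A\in N^\perp$, also $1_{A\setminus F}\in N^\perp$.

Suppose that $\mathbb Q(X=c)=0$. If $U\in N^\perp$ is bounded and $\lambda>\|U\|_\infty$, then

$$U+\lambda(1_{A\cap F}-1_{A\setminus F})$$

lies in $N^\perp$ and has the sign of $X-c$ on $A$. By Step 2, its positive part $(U+\lambda)1_{A\cap F}$ lies in $N^\perp$. Hence $U1_F\in N^\perp$.

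Bounded elements are dense in $N^\perp$. Indeed, $N^\perp$ contains $1_AD'$ for every $D'\in\mathcal D_b\cap L^2(\mathcal H')$. An element of $N^\perp$ orthogonal to all of these is orthogonal to $\mathcal D$, so it belongs to $N$ and is zero.

Multiplication by $1_F$ therefore preserves $N^\perp$. Being self-adjoint, it preserves $N$. So $\{X>c\}\in\mathcal G$ for a dense set of $c$, which proves Step 3.

Finally, let $Y\in\mathcal K$ and $Y'=E[Y|\mathcal H']$, and let $Y''$ be the projection of $Y'$ onto $N$. By Step 3, $Y'-Y''$ is $\mathcal G$-measurable, so

$$Y-E[Y|\mathcal G]=(Y-Y')+Y''.$$

Both terms remain in $\mathcal K$ when multiplied by an element of $L^\infty(\mathcal G)$. Thus $\mathcal G$ is a date. ∎

A *chain* is a finite increasing sequence of dates that starts at the trivial $\sigma$-field and ends at $\mathcal F$. Subscripts denote conditional expectations along it.

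**Proposition 5.2** *Given a chain and $D\in\mathcal D_+$, one can insert a date between each two consecutive ones so that the new chain has a stopping time $\sigma$ with*

$$D_\sigma=D,\qquad X_\sigma=R_DX\quad\text{for all }X\in\mathcal X. \tag{7}$$

**Proof:** Between $\mathcal H_k$ and $\mathcal H_{k+1}$ insert the date $\mathcal H_{k+1/2}$ given by Proposition 5.1. Set $\sigma=k+\frac12$ on $A_k=\{D_k>0,\ D_{k+1}=0\}$, which belongs to $\mathcal H_{k+1/2}$. These sets partition $\{D=0\}$. On $\{D>0\}$, let $\sigma$ be the last index. Then $D_\sigma=D$, and $X-X_\sigma\in\mathcal K_D$ for every $X\in\mathcal X$.

If $Y\in\mathcal K_D$, then $Y_{k+1}D_{k+1}=0$ by (5). By (6) and Proposition 5.1, $Y_{k+1/2}=0$ on $\{D_k>0\}$. Hence $Y_\sigma=0$. It follows that $X_\sigma$ is orthogonal to $\mathcal K_D$, which proves (7). ∎

### Construction of the filtration

The contractions of a separable Hilbert space form a separable metrizable space in the strong operator topology. We can therefore choose a countable set of elements $D\in\mathcal D_+$ for which the pairs $(D,R_D)$ are dense among all such pairs. Choose a set in $\mathcal X_+$ in the same way, with $\mathcal K$ and $\mathcal L$ exchanged.

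Start from the chain consisting of the trivial $\sigma$-field and $\mathcal F$. Apply Proposition 5.2, or its symmetric version, to the chosen elements one after another. The result is an increasing family of dates $\mathcal H_q$, indexed by the dyadic rationals $q\in[0,1]$.

Choose numbers $\ell_q>0$ with sum one, and put $a_q=\sum_{q'<q}\ell_{q'}$. Define $\mathcal F_1=\mathcal F$ and

$$\mathcal F_t=\bigcap\{\mathcal H_q:\ a_q+\ell_q>t\},\qquad 0\le t<1 .$$

This filtration is right-continuous, and $\mathcal F_{a_q}=\mathcal H_q$. In particular $\mathcal F_0$ is trivial. Each $\mathcal F_t$ is a date, by backward martingale convergence.

From now on we identify a random variable with its càdlàg martingale. The spaces $\mathcal K$ and $\mathcal L$ are closed and are preserved by elementary stochastic integrals, so they are stable. Each stopping time $\sigma$ used in the construction gives a stopping time $a_\sigma$ of the new filtration, for which (7) still holds.

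The next lemma is the only place where the density of the chosen pairs is used.

**Lemma 5.2** *Let $\tau>0$ be a stopping time with values in $(0,1]$. Let $X\in\mathcal X$ and $D\in\mathcal D$ be $\mathcal F_\tau$-measurable, with $ED>0$ and $\{X<0\}\subset\{D\le0\}$. Then $D$ has a stop-loss $\hat D$ such that $\hat D_{\tau-}=0$ on $\{X<0\}$.*

**Proof:** Take a stop-loss of $D$ and condition it on $\mathcal F_\tau$, obtaining $\hat D\in\mathcal D_+$. Since $X\ge0$ on $\{\hat D>0\}$, Lemma 5.1 gives $R_{\hat D}X\ge0$.

Approximate $(\hat D,R_{\hat D})$ by chosen pairs $(D^n,R_{D^n})$, and let $\tau_n$ be their stopping times. By (7),

$$X_{\tau_n}\to R_{\hat D}X\ \text{ in }L^2,\qquad \|\hat D_{\tau_n}-\hat D\|_2\le2\|\hat D-D^n\|_2\to0 .$$

Pass to a subsequence along which both limits hold almost surely.

Consider the event $\{X<0,\ \hat D_{\tau-}>0\}$. There $\hat D=0$. Also $\inf_{t<\tau}\hat D_t>0$, because a nonnegative martingale stays at zero once it or its left limit vanishes. Hence $\tau_n\ge\tau$ for all large $n$, and $X=X_{\tau_n}\to R_{\hat D}X\ge0$. The event is therefore null. ∎

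We shall combine Lemma 5.2 with a simple observation. If $D$ equals its mean $ED>0$ outside a non-null event $G$, then every stop-loss satisfies $\hat D\le ED$ outside $G$, and so

$$E[\hat D;G]\ge ED\cdot\mathbb Q(G)>0. \tag{8}$$

### Absence of common jumps

**Proposition 5.3** *Let $S$ be a predictable time with values in $(0,1]$. There is a $\sigma$-field $\mathcal G_1$ such that*

$$L^2(\mathcal F_{S-})\oplus\{\Delta Y_S:\ Y\in\mathcal K\}=L^2(\mathcal G_1).$$

*Moreover, $\Delta Y_S\,\Delta C_S=0$ for all $Y\in\mathcal K$ and $C\in\mathcal L$.*

**Proof:** For $g\in L^2(\mathcal F_S)$, write $g=b+Y+C$ with $b=E[g|\mathcal F_{S-}]$, $Y\in\mathcal K$ and $C\in\mathcal L$. Integrating the indicator of the graph of $S$ leaves $g-b$ unchanged. By stability and uniqueness of the decomposition, $Y=\Delta Y_S$ and $C=\Delta C_S$.

We claim that $g\ge0$ implies $b+Y\ge0$. Otherwise $A=\{b+Y<-\varepsilon\}$ is non-null for some $\varepsilon>0$. Let $G=\{\mathbb Q(A|\mathcal F_{S-})>0\}$, and put

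$$X=1+\frac{1_GY}{b+\varepsilon}\in\mathcal X,\qquad D=1-\frac{1_GC}{\varepsilon}\in\mathcal D .$$

Then $\{X<0\}=A$. On $A$ we have $C>\varepsilon$, so $D<0$. Lemma 5.2 gives $E[\hat D_{S-};A]=0$, and hence $\hat D_{S-}=0$ on $G$. Since $G\in\mathcal F_{S-}$, this contradicts (8).

The map $g\mapsto b+Y$ is thus a positive orthogonal projection of $L^2(\mathcal F_S)$ that fixes constants. Such an operator is a conditional expectation (Bahadur (1955)). Call its $\sigma$-field $\mathcal G_1$. By symmetry, $b+C=E[g|\mathcal G_2]$ for a second $\sigma$-field $\mathcal G_2$. Both contain $\mathcal F_{S-}$, and

$$g=E[g|\mathcal G_1]+E[g|\mathcal G_2]-E[g|\mathcal F_{S-}]. \tag{9}$$

Now take any $Y\in\mathcal K_b$ and $C\in\mathcal L_b$. The jump $\Delta Y_S$ is $\mathcal G_1$-measurable and has zero conditional mean given $\mathcal G_2$. The reverse holds for $\Delta C_S$. For $g=\Delta Y_S\Delta C_S$, all three terms on the right of (9) therefore vanish. Density extends the conclusion to all $Y$ and $C$. ∎

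**Proposition 5.4** *Let $M=Y+C$, with $Y\in\mathcal K$ and $C\in\mathcal L$. If $M$ has no jumps at predictable times and $\Delta M\ge0$, then $\Delta Y\ge0$ and $\Delta C\ge0$.*

**Proof:** By stability and uniqueness of the decomposition, $Y$ and $C$ have no jumps at predictable times. By symmetry it suffices to treat $Y$.

Suppose that $\tau=\inf\{t:\Delta Y_t<-4\varepsilon\}$ is finite with positive probability for some $\varepsilon>0$. It is totally inaccessible, so the compensator $\Gamma$ of $1_{\{\tau\le t\}}$ is continuous. Put

$$S=\inf\{t:\Gamma_t>0\}\wedge1,\qquad S'=\inf\{t>S:\ |Y_t-Y_S|+|C_t-C_S|\ge\varepsilon\}\wedge1 .$$

The event $G=\{S<1\}\in\mathcal F_S$ is non-null, and $S'>S$ on $G$. Define

$$X=3\varepsilon+Y_{S'}-Y_S\in\mathcal X,\qquad D=\varepsilon-(C_{S'}-C_S)\in\mathcal D .$$

If $X<0$, then $\Delta Y_{S'}<-2\varepsilon$. Hence $\Delta C_{S'}>2\varepsilon$ and $D<0$. So Lemma 5.2 applies at time $S'$. On $\{S<\tau\le S'\}$ we have $\tau=S'$ and $X<0$. Consequently

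$$0=E\big[\hat D_{\tau-};\ S<\tau\le S'\big]=E\int_{(S,S']}\hat D_{t-}\,d\Gamma_t .$$

By (8), the event $G\cap\{\hat D_S>0\}$ is non-null. On this event the integral is strictly positive, because $\hat D$ is right-continuous and $\Gamma_t>0=\Gamma_S$ for $t>S$. This is a contradiction. ∎

**Proof of Theorem 5.1:** If $M$ is continuous, Proposition 5.4 applied to $\pm M$ shows that its components in $\mathcal K$ and $\mathcal L$ are continuous. The projections onto $\mathcal K$ and $\mathcal L$ are self-adjoint, so they also preserve the purely discontinuous martingales.

Fix $Y\in\mathcal K$, $C\in\mathcal L$ and a totally inaccessible time $\tau$. Put

$$F=\{\tau\le1,\ \Delta Y_\tau>0,\ \Delta C_\tau>0\}.$$

Let $M$ be $1_F1_{\{\tau\le t\}}$ minus its compensator, and decompose it as $M=Y'+C'$ with $Y'\in\mathcal K$ and $C'\in\mathcal L$. Both components are purely discontinuous. By Proposition 5.4 their jumps are nonnegative. They therefore jump only at $\tau$ and only on $F$, where $\Delta Y'_\tau+\Delta C'_\tau=1$. By orthogonality,

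$$0=E[Y'C]+E[C'Y]=E\big[\Delta Y'_\tau\,\Delta C_\tau+\Delta C'_\tau\,\Delta Y_\tau;\ F\big].$$

The integrand is strictly positive on $F$, so $F$ is null. Changing the signs of $Y$ and $C$ gives $\Delta Y_\tau\Delta C_\tau=0$.

The jumps of $Y$ are exhausted by countably many predictable and totally inaccessible times. Together with Proposition 5.3, this shows that $Y$ and $C$ have no common jumps. By (5), $Y_tC_t$ is a martingale. Hence $[Y,C]$ is a continuous martingale of finite variation, and it vanishes. ∎

## 6 Approximation and realization by continuous markets

In this section we assume (v). Let $\mathcal K$ consist of the terminal values of $\mathcal M$. The pair $(\mathcal K,\mathcal L)$ is positive by Proposition 4.2, and $K$ is the closure of $\mathcal K_b$ in $L^2(\mathbb P)$.

Let $\epsilon_1,\epsilon_2,\dots$ be independent symmetric signs. An *alternating martingale* is a finite sequence $(y_k,c_k)$ of random vectors with a deterministic starting point. At odd steps only $y$ changes, and at even steps only $c$ changes. The increment at step $k$ is $\epsilon_k$ times a vector that depends on the earlier signs.

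**Lemma 6.1** *Let $Y$ and $C$ be finite vectors with components in $\mathcal K_b$ and $\mathcal L_b$. Let $I$ be a compact box such that $(Y,C)$ takes values in a compact subset of its interior. Then the $\mathbb Q$-law of $(Y,C)$ is a weak limit of terminal laws of alternating martingales that start at zero and stay in $I$.*

**Proof:** Let $\phi$ be continuous on $I$. Define $\Phi(z)$ as the infimum of the terminal expectation of $\phi$ over alternating martingales that start at $z$ and stay in $I$. Then $\Phi$ is bounded and $\Phi\le\phi$.

Two alternating martingales whose starting points differ only in $y$, or only in $c$, can be joined by two initial steps, one of which is zero. Hence $\Phi$ is midpoint convex in $y$ and in $c$ separately. Being bounded, it is separately convex in these two vectors and locally Lipschitz in the interior of $I$. The same joining shows that the closure of the set of terminal laws from zero is convex.

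Apply Itô's formula to a mollification of $\Phi$, evaluated along $(Y_t,C_t)$. Since $[Y^i,C^j]=0$ for all $i,j$, the mixed second-order terms vanish, and each jump changes only one of the two vectors. The remaining second-order and jump terms are nonnegative. Removing the mollification gives

$$E_{\mathbb Q}\,\phi(Y,C)\ge E_{\mathbb Q}\,\Phi(Y,C)\ge\Phi(0).$$

As $\phi$ is arbitrary, the Hahn–Banach theorem completes the proof. ∎

Alternating martingales can be placed on Wiener space. Let $(W^0,B^0)$ be a planar Brownian motion under a measure $\mathbb Q^0$, and divide $[0,1]$ into equal intervals. Let $\epsilon_k$ be the sign of the $k$th increment of $W^0$ for odd $k$, and of $B^0$ for even $k$. Apply Itô's representation to each sign. For a martingale started at zero, this writes the terminal value $y$ as a bounded stochastic integral with respect to $W^0$, and $c$ as one with respect to $B^0$.

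**Proposition 6.1** *Under (A), statement (v) implies (vii).*

**Proof:** Consider the laws of pairs $(Y,D)$ in basic Brownian markets, where the components of $Y$ are gains and those of $D$ are orthogonal to all gains. Call a law *approximable* if it lies in the Wasserstein closure of this set. Since the hedge of $Y+D$ is $Y$, we must show that the $\mathbb P$-law of $(Y,D)=(\Pi\xi,\xi-\Pi\xi)$ is approximable. By density we may assume that the components of $Y$ are in $\mathcal K_b$.

Let $\mu(Y,U,\gamma)$ denote the law of $(Y,U/\gamma)$ under the probability measure proportional to $\gamma\,d\mathbb Q$. The law in question corresponds to $\gamma=1/Z$ and $U=\gamma D$. We make three reductions.

First, by Proposition 4.1 there are vectors $U_n$ with components in $\mathcal D_b$ that converge to $U$ in $L^1(\mathbb Q)$. Put $\gamma_n=\gamma+|U_n-U|$. Then $\gamma_n\to\gamma$ in $L^1(\mathbb Q)$, and

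$$|U_n|^2/\gamma_n\le2|U|^2/\gamma+2|U_n-U|$$

is uniformly integrable. Hence $\mu(Y,U_n,\gamma_n)\to\mu(Y,U,\gamma)$, together with second moments. We may therefore take the components of $U$ in $\mathcal D_b$.

Second, by dominated convergence we may truncate $\gamma$ to an interval $[1/a,a]$.

Third, $\mathbb R+\mathcal K_b+\mathcal L_b$ is dense in $L^2(\mathbb Q)$. We may thus assume that $\gamma$ is the truncation to $[1/a,a]$ of an element of this space.

Now $(Y,U,\gamma)$ is a continuous function of finitely many elements of $\mathcal K_b$ and $\mathcal L_b$. By Lemma 6.1, we may replace it by a uniformly bounded triple on Wiener space. In that triple, $Y$ is an integral with respect to $W^0$, $U$ is a constant plus an integral with respect to $B^0$, and $\gamma\in[1/a,a]$ is a function of finitely many increments. One more approximation in probability makes this function smooth, with bounded first and second derivatives.

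Let $\mathbb P^0$ be the probability measure proportional to $\gamma\,d\mathbb Q^0$. By Girsanov's theorem,

$$dW^0=\theta\,dt+dW,\qquad dB^0=\nu\,dt+dB,$$

where $(W,B)$ is a $\mathbb P^0$-Brownian motion. The drift $(\theta,\nu)$ is the logarithmic gradient of the density process. It is a bounded Lipschitz functional of the path of $(W^0,B^0)$. These equations therefore have a unique strong solution, so $(W,B)$ generates the filtration.

The stock $dP_1=P_1\,dW^0$ thus defines a basic Brownian market under $\mathbb P^0$. The components of $Y$ are gains in it, and those of $U/\gamma$ are $\mathbb P^0$-orthogonal to all gains. ∎

**Proposition 6.2** *Under (A), statement (v) implies (vi).*

**Proof:** Choose sequences $Y^i\in\mathcal K$ and $C^i\in\mathcal L$ with dense linear spans and with $|Y^i|,|C^i|\le2^{-i}$. Together they generate $\mathcal F$.

Apply Lemma 6.1 to the first $n$ terms, place the approximations on Wiener space, and set the remaining coordinates equal to zero. We obtain continuous martingales $y^{n,i}$ and $c^{n,i}$, bounded by $2^{1-i}$, with $\langle y^{n,i},c^{n,j}\rangle=0$. Their joint terminal laws can be made to converge to the $\mathbb Q$-law of $(Y^i,C^i)_{i\ge1}$.

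Change time by the inverse of

$$A^n_t=t+\sum_i\big(\langle y^{n,i}\rangle_t+\langle c^{n,i}\rangle_t\big),$$

and keep the processes constant after $\zeta_n=A^n_1$. All brackets now have slope at most one, and the means of $\zeta_n$ are bounded. The laws of the paths together with $\zeta_n$ are therefore tight in $C([0,\infty))^{\mathbb N}\times[0,\infty)$. Let $\tilde{\mathbb Q}$ be a limit point.

By boundedness, the coordinates $y^i,c^j$ and the products $y^ic^j$ are continuous $\tilde{\mathbb Q}$-martingales in the usual augmentation of their natural filtration. They are constant after the limit variable $\zeta$. Evaluation of a path at $\zeta$ is jointly continuous, so $(y_\infty,c_\infty)$ has the $\mathbb Q$-law of $(Y^i,C^i)_{i\ge1}$. A deterministic time change returns the time set to $[0,1]$.

Let $\tilde{\mathcal M}$ be the stable space generated by the $y^i$. Its members are continuous and are orthogonal to every $c^j$. For measurable $f$, define

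$$J f\big((Y^i,C^i)_{i\ge1}\big)=f(y_\infty,c_\infty),\qquad d\tilde{\mathbb P}=J(1/Z)\,d\tilde{\mathbb Q}.$$

Then $J$ preserves joint laws from $\mathbb Q$ to $\tilde{\mathbb Q}$, and also from $\mathbb P$ to $\tilde{\mathbb P}$. The density $d\tilde{\mathbb Q}/d\tilde{\mathbb P}=JZ$ is square-integrable, so we have a continuous market. Let $\tilde K$ be its gains space.

The map $J$ sends $\mathcal K_b$ to terminal values of bounded members of $\tilde{\mathcal M}$. Hence $JK\subset\tilde K$. If $D\in K^\perp$, then $D/Z$ is an $L^1(\mathbb Q)$-limit of elements of $\mathcal D_b$, by Proposition 4.1. Thus $J(D/Z)$ annihilates the bounded members of $\tilde{\mathcal M}$ under $\tilde{\mathbb Q}$, which means that $JD\in\tilde K^\perp$. Therefore $\tilde\Pi J=J\Pi$. ∎

This completes the proof of Theorem 2.1.

## 7 Examples and consequences

**Example 7.1 (One period, one stock).** Let $K$ be spanned by a bounded excess return $R$ that takes both signs. For $c>0$, a stop-loss of $1-R/c$ has the form $1-aR$ and vanishes on $\{R\ge c\}$. Hence (iii) forces $R$ to take only one positive value, and likewise only one negative value.

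Conversely, such a market satisfies (v). First reveal whether $R=0$, which is untraded. Then reveal the sign of $R$, which is traded. Finally reveal all remaining information, which is untraded.

**Example 7.2 (An incomplete market with jumps).** Take two independent Poisson processes, with a stock driven by the first one after compensation. This market is split. By Theorem 2.1, its VMM is equivalent for every belief, and all its hedging problems are reproduced exactly in a continuous market.

**Example 7.3 (A jump-diffusion).** Let $\mathbb P=\mathbb Q$, let $N$ be a unit-rate Poisson process independent of $W$, and put $M_t=N_t-t$. Suppose that the traded martingale is $W+M$. Then $W-M$ is orthogonal to the market. For small $t$, take

$$X=1-2(W_t+M_t),\qquad D=1+2(W_t-M_t).$$

On $\{N_t=1\}$, both are close to $-1$ with high conditional probability. Hence $E[X^-D^-]\ge t+o(t)$. They have opposite signs only if $|W_t|>\frac12-t$, and in that case $|XD|\le4W_t^2$. So the right side of (2) is $o(t)$, and (2) fails.

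Some belief therefore gives a signed VMM. By the proof of Proposition 3.2, no sequence of continuous markets approximates this one in the sense of (vii), whatever the number of assets and factors.

The theorem also turns the sign condition into quantitative information.

**Corollary 7.1** *Suppose that (A) and (i) hold. Let $1<q<\infty$ and $q^*=\max(q,q/(q-1))$. For $\xi\in L^2(\mathbb Q)\cap L^q(\mathbb Q)$, let $Y$ be its orthogonal projection onto the $L^2(\mathbb Q)$-closure of $K_b$. Then*

$$\|Y\|_{L^q(\mathbb Q)}\le\tfrac12\,q^*\,\|\xi-E_{\mathbb Q}\xi\|_{L^q(\mathbb Q)} .$$

**Proof:** Write $\xi-E_{\mathbb Q}\xi=Y+C$. In the filtration of Theorem 5.1, $Y+C$ and $Y-C$ have the same quadratic variation. For two martingales null at zero with this property, the $L^q$-norm of one is at most $q^*-1$ times that of the other (Burkholder (1984), Wang (1995)). Now use $2Y=(Y+C)+(Y-C)$. ∎

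**Corollary 7.2** *Suppose that (A) and (i) hold and that $\dim K=m<\infty$. Then all gains are measurable with respect to a single partition into at most $2m+1$ events.*

**Proof:** Here $K=\mathcal K$. In the filtration of Theorem 5.1, the increasing spaces $\{Y_t:Y\in\mathcal K\}$ change at only finitely many times. Every gain is the sum of its jumps at these times.

At such a time $t$, the jumps form a finite-dimensional module over $L^\infty(\mathcal F_{t-})$. They are therefore carried by finitely many atoms of $\mathcal F_{t-}$. By Proposition 5.3, an atom that carries $k\ge1$ dimensions splits into $k+1\le2k$ cells on which all these jumps are constant.

Altogether there are at most $2m$ cells, and any two are nested or disjoint. They generate a partition into at most $2m+1$ events. ∎

The bound is attained by an untraded choice among $m+1$ events, followed on $m$ of them by a traded coin toss.

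## 8 Conclusion

Continuity of prices is usually regarded as a convenient sufficient condition for the VMM to be positive. Under Assumption (A), we have shown that it is also necessary, when positivity is required for every belief and markets are compared through embeddings that preserve optimal hedges. The same markets are the limits of the Brownian model with one stock and one untraded noise. The division of information into traded and untraded parts, on which the SRE (1) rests, is therefore forced by positivity of mean-variance prices.

The result has two limitations. It does not classify the markets whose VMM happens to be positive for one particular belief. Also, the exact realization in (vi) uses countably many assets, and the one-stock approximation in (vii) comes with no rate and no uniform bound on the market price of risk.

## Appendix

**Lemma A.1** *Let $N$ be a closed subspace of $L^2$, and let $f,g\in L^2$ with $g\ge0$. Then*

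$$\max\{E[hf]:\ 0\le h\le g,\ h\perp N\}=\inf_{Y\in N}E[g(f+Y)^+].$$

**Proof:** The set $\{0\le h\le g\}$ is convex and weakly compact. The function $E[h(f+Y)]$ is affine and continuous in each variable. By the minimax theorem (Sion (1958)), the maximum over $h$ and the infimum over $Y\in N$ can be exchanged. For fixed $h$, the infimum is $E[hf]$ if $h\perp N$, and $-\infty$ otherwise. For fixed $Y$, the maximum is $E[g(f+Y)^+]$. ∎

**Lemma A.2** *Let $Y\in L^2$ and $Y^a$, $a>0$, have mean zero and satisfy (4). Then $E|Y-Y^a|\le2E(Y+a)^-$, and $Y^a\to Y$ weakly in $L^2$ as $a\to\infty$.*

**Proof:** The difference $\delta=Y-Y^a$ has mean zero and satisfies $-(Y+a)^-\le\delta\le Y+a$. This gives the first claim, and shows that $|\delta|\le|Y|+a$. Since $a(Y+a)^-\le Y^2$,

$$\|\delta\|_2^2\le E|\delta Y|+aE|\delta|\le\|\delta\|_2\|Y\|_2+2\|Y\|_2^2 .$$

Thus $\delta$ is bounded in $L^2$ uniformly in $a$. It tends to zero in $L^1$, and hence weakly in $L^2$. ∎
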